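# Estimating expectation values beyond the seminorm bound using approximate quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paini, Kalev, Padilha and Ruck showed that $M$ rounds of random single-qubit measurements give the expectation value of any observable $O$ with error at most $\|O\|/\sqrt M$, for a seminorm built from its Pauli coefficients. We replace this seminorm by a smoothed one that is never larger. It controls every bounded function $g(H)$ of an observable $H$, and hence the whole distribution of the outcomes of $H$. For an explicit three-body $H$ and every $g$, the resulting number of rounds is optimal up to a polynomial, even among adaptive single-qubit protocols. In particular, finding the probability that a few-body Hamiltonian on $N$ qubits has energy at most $E$, at resolution $\delta$, takes $\exp\Theta(\min\{N/\delta^2,(NE^2/\delta^4)^{1/3}\})$ rounds in the worst case. For projectors onto product states, the original guarantee is of order $(3/2)^N$ rounds and every unbiased estimator has exponential variance. We show that $\exp\Theta((N/\log N)^{1/3})$ rounds are necessary and sufficient at fixed accuracy.

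## 1 Introduction

A record of measurements can stand in for a quantum state to the extent that it predicts other experiments. A particularly cheap record is obtained by measuring every qubit along a random axis. Paini, Kalev, Padilha and Ruck [1] call one such round a *snapshot*, and a list of $M$ snapshots an *approximate quantum state*. Their main theorem bounds the error in the expectation value of any observable $O$ by $\|O\|/\sqrt M$.

This bound is useful for sums of low-weight Pauli strings. It can be very large for bounded observables with high-weight components, such as the spectral projectors that describe the outcomes of a measurement. The example studied in [1] is the projector onto a basis state, for which $\|O\|^2$ is of order $(3/2)^N$. A constant variance is established there only for a randomly chosen state. Much subsequent work has sharpened variance bounds [2–4] or searched for the best unbiased post-processing [5,6]. As we show, no unbiased post-processing of single snapshots removes the exponential cost in this example. Section 4 reviews the literature.

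One may therefore ask how much of this cost is imposed by the data. In this article we show that a small, controlled bias can remove most of it. We prove a bound for every observable that contains the bound of [1], and we show that it is optimal, up to a polynomial, for every function of an explicit Hamiltonian. All our guarantees hold for every state and use the measurements of [1] unchanged.

## 2 Expectation value estimation and the smoothed seminorm

We first recall the estimator and exhibit, on one qubit, the cancellation that the bound of [1] misses. We then treat $N$ qubits. Throughout, $c$ and $C$ in estimates are positive absolute constants, and $\operatorname{sinc}x=\sin x/x$.

### 2.1 One qubit

A snapshot consists of a uniformly random axis $\vec n$ and the outcome $m=\pm1$ of measuring $\vec\sigma\cdot\vec n$. Put $\vec e=m\vec n$. The kernel and estimator of [1] are
$$K_1=\tfrac12(I+3\,\vec e\cdot\vec\sigma),\qquad R_1[A]=\operatorname{Tr}(AK_1).$$
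Since $R_1[\sigma_z]=3e_z$ is real,
$$|R_1[e^{it\sigma_z}]|^2=\cos^2t+9e_z^2\sin^2t\le e^{8t^2}.$$
The growth is of second order in $t$. A bound that adds the absolute values of the Pauli coefficients grows at first order. Over $N$ qubits this is the difference between $e^{O(Nt^2)}$ and $e^{O(N|t|)}$.

### 2.2 $N$ qubits

The kernel $K$ is now the tensor product of the one-qubit kernels, and $R[A]=\operatorname{Tr}(AK)$. The average $\langle A\rangle_M$ of $R[A]$ over $M$ snapshots has mean $\langle A\rangle=\operatorname{Tr}(\rho A)$.

Expand an observable in Pauli strings as $A=\sum_Pa_PP$. We write $|P|$ for the weight of $P$, and $P\ni v$ if $P$ acts on qubit $v$. The theorem of [1] states that
$$\operatorname{Std}\langle A\rangle_M\le\frac{\|A\|}{\sqrt M},\qquad \|A\|^2=\sum_{P,Q\ne I}3^{r_{PQ}}\Delta_{PQ}|a_P||a_Q|.\tag{1}$$
Here $r_{PQ}$ counts the qubits on which both strings act. The factor $\Delta_{PQ}$ is 1 if the strings agree on these qubits, and 0 otherwise.

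For any observable $H=\sum_Pa_PP$ we introduce a second seminorm,
$$[H]=2\Big(\sum_v\Big(\sum_{P\ni v}6^{|P|}|a_P|\Big)^2\Big)^{1/2}.\tag{2}$$
Like (1), it is unchanged when idle qubits are added. We call $H$ *few-body* if its strings have bounded weight and the sums $\sum_{P\ni v}|a_P|$ are bounded. In that case $[H]=O(\sqrt N)$. Neither commutativity nor a lattice geometry is required.

A function $G$ has *bandwidth* $\tau$ if it is entire, of exponential type at most $\tau$, and bounded on the real line. We denote its supremum there by $\|G\|_\infty$. A *filter* is a product
$$F=G_1(H_1)\cdots G_r(H_r),$$
where the $H_l$ are arbitrary observables and $G_l$ has bandwidth $\tau_l$. The cost of this product is
$$\operatorname{cost}(F)=\prod_l\|G_l\|_\infty\;\exp\Big(\big(\textstyle\sum_l\tau_l[H_l]\big)^2\Big).\tag{3}$$
For $\epsilon\ge0$, the *smoothed seminorm* of an observable $O$ is
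$$\|O\|_{(\epsilon)}=\inf\Big\{\|A\|+\sum_\alpha\operatorname{cost}(F_\alpha)\;:\;\Big\|O-A-\operatorname{Re}\sum_\alpha F_\alpha\Big\|_\infty\le\epsilon\Big\}.\tag{4}$$
The infimum runs over observables $A$ and finite families of filters, and $\operatorname{Re}F=(F+F^\dagger)/2$. At $\epsilon=0$ this is a seminorm in the usual sense. The choice $A=O$ shows that $\|O\|_{(\epsilon)}\le\|O\|$.

**Theorem 1.** *Every filter satisfies, on every snapshot,*
$$|R[F]|\le\operatorname{cost}(F).\tag{5}$$
*Consequently, for every observable $O$, every $\epsilon\ge0$ and every $B>\|O\|_{(\epsilon)}$, there is an observable $\tilde O$ such that, in every state,*
$$|\mathbb E\langle\tilde O\rangle_M-\langle O\rangle|\le\epsilon,\qquad \operatorname{Std}\langle\tilde O\rangle_M\le B/\sqrt M.\tag{6}$$

The proof is in App. A. It also applies to random Pauli bases. Any valid bound on $\operatorname{Std}R[A]$, such as the shadow norm [2], may replace $\|A\|$ in (4).

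There is a gain even at $\epsilon=0$. Take $O=\cos(N^{-1/2}\sum_vZ_v)$. Its strings are all compatible, so $\|O\|\ge\sum_{P\ne I}|a_P|=e^{\sqrt N-O(1)}$. By (3), $\|O\|_{(0)}$ is bounded independently of $N$.

Products of filters also cover energy-resolved correlations. A Pauli string $Q$ is, up to a phase, the exponential of $i\pi/2$ times the sum of its one-qubit factors. Hence $G(H)\,Q\,G(H)$ has cost at most $\|G\|_\infty^2\exp((2\tau[H]+6\pi\sqrt{|Q|})^2)$.

Evaluating $R[G(H)]$ does not require diagonalising $H$. By App. A, it is determined to within $\epsilon$ by the moments $R[H^j]$ up to order $O(1+\tau^2[H]^2+\log(1+\|G\|_\infty/\epsilon))$.

## 3 Optimality and applications

An estimate has *accuracy* $\epsilon$ if, for every state, it lies within $\epsilon$ of the true value with probability at least $2/3$. A *single-qubit protocol* measures the qubits of $M$ copies individually. Its choices may depend on the target observable and on all earlier outcomes.

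For $g:\operatorname{spec}H\to[-1,1]$, define
$$\mathcal N_\epsilon(g,H)=\inf\big\{\|G\|_\infty e^{\tau^2[H]^2}\;:\;G\text{ real of bandwidth }\tau,\ |G-g|\le\epsilon\text{ on }\operatorname{spec}H\big\}.$$
Then $\|g(H)\|_{(\epsilon)}\le\mathcal N_\epsilon(g,H)$.

For the converse, divide $N=3n$ qubits into $n$ triples and let
$$H_\star=\sum_{b=1}^n\tfrac12\big(I-S_b/\sqrt3\big),\qquad S=XXX+YYY+ZZZ.\tag{7}$$
The three strings in $S$ anticommute, so $S^2=3I$. Thus $\operatorname{spec}H_\star=\{0,\dots,n\}$, and $[H_\star]=648\sqrt n$.

**Theorem 2.** *Let $0<\epsilon\le1$ and $|g|\le1$.*

*(i) For every observable $H$, any number $M>3\mathcal N_\epsilon(g,H)^2/\epsilon^2$ of snapshots gives $\langle g(H)\rangle$ with accuracy $2\epsilon$.*

*(ii) For every $n$ and every $g$, a single-qubit protocol that gives $\langle g(H_\star)\rangle$ with accuracy $\epsilon$ needs*
$$M\ge\frac{\epsilon}{28}\,\mathcal N_{2\epsilon}(g,H_\star)^{c}.$$

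Thus one quantity characterises the cost of every function of $H_\star$, up to a polynomial and a constant factor in the accuracy. For these observables, knowing $g$ in advance and measuring adaptively save at most a polynomial.

As a first application, consider the cumulative distribution of $H$. Let $g_{E,\delta}$ equal 1 up to $E$, vanish from $E+\delta$ on, and be linear in between. Then $\langle g_{E,\delta}(H)\rangle$ lies between the probabilities of finding energy at most $E$ and at most $E+\delta$.

**Corollary 3.** *Let $H\ge0$ and $0<\delta\le E$, and put*
$$D=\min\Big\{\Big(\frac{[H]}{\delta}\Big)^2,\ \Big(\frac{[H]E}{\delta^2}\Big)^{2/3}\Big\}.$$
*For fixed $\epsilon$, $\exp O(1+D)$ snapshots give $\langle g_{E,\delta}(H)\rangle$ with accuracy $\epsilon$. If $H=H_\star$ and $\delta\le E\le n/4$ are integers, every single-qubit protocol with accuracy $1/10$ needs $\log M\ge cD-C$.*

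For a few-body Hamiltonian, polynomially many snapshots therefore resolve the distribution at any energy to within $\sqrt{N/\log N}$. Unit resolution costs $\exp o(N)$ snapshots at every energy $o(N)$ above the known bottom of the spectrum. Theorem 2 and Corollary 3 are proved in App. B.

Our second application is the example of [1]. Corollary 3 gives $\exp O(N^{1/3})$ for it. A modified kernel does better, and attains the optimal rate.

**Theorem 4.** *Fix $0<\epsilon\le1/10$, and let $O$ be the projector onto any product state of $N$ qubits. The least number of snapshots that gives $\langle O\rangle$ with accuracy $\epsilon$ is*
$$\exp\Theta\big((N/\log N)^{1/3}\big),$$
*with constants depending only on $\epsilon$. In contrast, any function of one snapshot that is unbiased for $\langle O\rangle$ in every state has variance at least $1.19^N-1$ in some state.*

The proof is in App. C.

## 4 Related work

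*Classical shadows.* The estimator $R$ is the Haar-random version of the local shadow of Huang, Kueng and Preskill [2], who bound its variance by $4^k\|O\|_\infty^2$ for observables on $k$ qubits. Bounds for local Hamiltonians appear in [3,7]. Acharya et al. [4] recently obtained $o(2^{0.9675N})$ copies, at fixed accuracy, for the fidelity with an arbitrary pure state. Shadows have also been used to measure counting statistics of subsystem magnetisations [8].

*Optimised post-processing.* Dual-frame methods [5,6] minimise the variance among unbiased estimators. By Theorem 4, they remain exponential for product projectors when the axes are Haar-random. Cai et al. [9] trade bias for variance by rescaling the shadow estimator. Seshadri et al. [10] compute nearly minimax fidelity estimators by convex optimisation. Our contribution is an explicit bound, together with its sharp growth rates.

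*Population recovery and deconvolution.* The closest precedent for our rates is classical. De, O'Donnell and Servedio [11] and Polyanskiy, Suresh and Wu [12] found the exponent $N^{1/3}$ for recovering the probability of one string from noisy bits. The use of a generating function near $z=1$ in App. C comes from this line of work. The factor $e^{\tau^2[H]^2}$ is familiar from Gaussian deconvolution [13]. Lemma 7 is a known form of minimax duality [14,15], and the simulation in Lemma 8 follows the idea of quantum data hiding [16].

*Moment expansions.* Counting overlapping terms is a standard way to control a local Hamiltonian in a product state [17,18], and it has been used in classical algorithms for ground-state energies [19]. Lemma 5 adapts this method to the non-positive kernel $K$. It holds for arbitrary observables and has no restriction to short times.

## 5 Conclusions and outlook

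An approximate quantum state predicts considerably more than (1) guarantees. It determines functions of an observable at a cost set by their approximation with functions of small bandwidth, and for $H_\star$ no single-qubit protocol does more than polynomially better.

The results are asymptotic, and we have not optimised the large constants in (2). Theorem 2(ii) covers every function of one family of Hamiltonians, not every Hamiltonian. It would be interesting to find a matching lower bound for each individual $H$, and to extend Theorem 1 to fermionic snapshots.

## A. $N$ qubits

Fix a snapshot. We use four properties of $R$: it factorises over disjoint supports, it is real on observables, $R[I]=1$, and $|R[P]|\le3^{|P|}$.

**Lemma 5.** *Let $H_1,\dots,H_r$ be observables, $h_l=R[H_l]$ and $\tau_l\ge0$. Then*
$$\sum_{j_1,\dots,j_r\ge0}\ \prod_l\frac{\tau_l^{j_l}}{j_l!}\ \big|R\big[(H_1-h_1)^{j_1}\cdots(H_r-h_r)^{j_r}\big]\big|\le\exp\Big(\big(\textstyle\sum_l\tau_l[H_l]\big)^2\Big).\tag{8}$$

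*Proof.* Put $\tilde P=P-R[P]I$, so that $H_l-h_l=\sum_{P\ne I}a_{l,P}\tilde P$. For a word $(P_1,\dots,P_j)$ of non-identity strings, expanding the product gives
$$|R[\tilde P_1\cdots\tilde P_j]|\le\prod_i2\cdot3^{|P_i|}.$$
If the string at some position overlaps the string at no other position, then $R[\tilde P_i]=0$ factors out and the expression vanishes. We call all other words *linked*, including the empty word.

Set $\beta_P=2\cdot3^{|P|}\sum_l\tau_l|a_{l,P}|$. Being linked is invariant under permutations of the positions. By the multinomial theorem, the left side of (8) is therefore at most
$$Z=\sum_{j\ge0}\frac1{j!}\sum_{(P_1,\dots,P_j)\text{ linked}}\ \prod_i\beta_{P_i}.$$

Let $J_v=\sum_{P\ni v}2^{|P|}\beta_P$. Call a qubit *heavy* if $J_v>1$, and a string heavy if it acts on a heavy qubit. All other qubits and strings are *light*.

Given a linked word, choose a maximal family of disjoint pairs of positions that carry overlapping light strings. A *core* is one of these pairs, or a single position carrying a heavy string. By maximality, the strings outside the cores are light and have pairwise disjoint supports. Since the word is linked, each of them overlaps a core. Attach it to one such core through one shared qubit. That qubit is light, and different positions use different qubits.

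This partitions the positions into blocks. Each block is described by:

- its core, with the core's strings;
- an injection of its other positions into the light qubits of the core's support;
- at each such position, a string acting on the assigned qubit.

These data determine the word. Let $W_b$ be the total $\beta$-weight of all such descriptions of a block of $b$ labelled positions. The exponential formula for set partitions gives $Z\le\exp(\sum_bW_b/b!)$.

To a given set of attachment qubits there correspond $b!$ labellings for a single core, and $b!/2$ for a pair core with ordered strings. Summing over the attachments contributes a factor $1+\sum_{Q\ni v}\beta_Q\le2$ for each light qubit $v$ of the core. Hence
$$\sum_b\frac{W_b}{b!}\le\sum_{P\text{ heavy}}2^{|P|}\beta_P+\frac12\sum_{\substack{P,Q\text{ light}\\ \text{overlapping}}}2^{|P|+|Q|}\beta_P\beta_Q\le\sum_{v\text{ heavy}}J_v+\frac12\sum_{v\text{ light}}J_v^2\le\sum_vJ_v^2.$$
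Finally, the triangle inequality and (2) give $(\sum_vJ_v^2)^{1/2}\le\sum_l\tau_l[H_l]$. ∎

*Proof of Theorem 1.* Bernstein's inequality [20] states that a function of bandwidth $\tau$ satisfies $\|G^{(j)}\|_\infty\le\tau^j\|G\|_\infty$. Expand each $G_l(H_l)$ in its Taylor series about the real number $h_l$. Lemma 5 then gives (5).

For (6), choose a decomposition in (4) of value less than $B$, and set $\tilde O=A+\operatorname{Re}\sum_\alpha F_\alpha$. The bias is at most $\|O-\tilde O\|_\infty\le\epsilon$. By (1), (5) and the triangle inequality for standard deviations, $\operatorname{Std}R[\tilde O]\le B$. ∎

Applying Lemma 5 with $2\tau$ in place of $\tau$ shows that the Taylor terms of $R[G(H)]$ beyond order $j$ sum to at most $2^{-j}\|G\|_\infty e^{4\tau^2[H]^2}$. This justifies the truncation in Sec. 2.2.

## B. Functions of an observable

Theorem 2(i) follows from (5) and Chebyshev's inequality. The remaining claims rest on three lemmas. The first glues local polynomial approximations into one function of small bandwidth.

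**Lemma 6.** *Let $\Sigma\subset\mathbb R$ be finite, $g:\Sigma\to[-1,1]$, $d\ge1$, $\ell>0$ and $\Gamma\ge1$. Suppose that for every $a\in\mathbb R$ there is a real polynomial $q_a$ of degree at most $d$ with*
$$|q_a-g|\le\eta\ \text{ on }\Sigma\cap[a-\ell,a+\ell],\qquad |q_a(x)|\le\Gamma\max\{1,|x-a|/\ell\}^d\ \text{ on }\mathbb R.\tag{9}$$
*Then for every even $k\ge d+2$ there is a real $G$ of bandwidth $8k/\ell$ with $\|G\|_\infty\le2\Gamma$ and $|G-g|\le\eta+2^{1-k}\Gamma$ on $\Sigma$.*

*Proof.* Let $B(s)=\operatorname{sinc}(8s/\ell)^k$. Its integral satisfies $b=\int B\ge(\ell/4)(3/4)^k$. With $a_i=i\ell$, put
$$B_i(x)=\frac1b\int_{a_i-\ell/2}^{a_i+\ell/2}B(x-a)\,da,\qquad G=\sum_{i\in\mathbb Z}B_i\,q_{a_i}.$$
We take $q_{a_i}=0$ when its window misses $\Sigma$, so the sum is finite and $G$ has type at most $8k/\ell$. On the real line, $B_i\ge0$ and $\sum_iB_i=1$.

If $|x-a_i|>\ell$, then $|x-a|\ge|x-a_i|/2$ throughout the $i$th integral. Therefore
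$$\sum_{i:\,|x-a_i|>\ell}B_i(x)\Big(\frac{|x-a_i|}\ell\Big)^d\le\frac1b\int_{|s|\ge\ell/2}\Big(\frac\ell{8|s|}\Big)^k\Big(\frac{2|s|}\ell\Big)^dds\le\frac{\ell\,4^{-k}}b\le4\cdot3^{-k}\le2^{-k}.$$
The remaining indices have $|q_{a_i}(x)|\le\Gamma$, and also $|q_{a_i}(x)-g(x)|\le\eta$ when $x\in\Sigma$. Both bounds follow. ∎

The second lemma turns an arbitrary estimator into a bounded function of one sample.

**Lemma 7.** *Let $\theta$ range over a compact convex set of finite dimension. Let the probability densities $p_\theta$ and the target $\phi(\theta)\in[-1,1]$ be affine in $\theta$. If $M$ independent samples give $\phi$ with accuracy $\epsilon\le1$ for all $\theta$, then some real function $f$ satisfies $|f|\le7M$ and $|\mathbb E_\theta f-\phi(\theta)|\le\epsilon$ for all $\theta$.*

*Proof.* If $\phi(\theta)-\phi(\theta')>2\epsilon$, the estimator distinguishes $\theta$ from $\theta'$. This forces $M\|p_\theta-p_{\theta'}\|_1\ge2/3$. Hence, for all pairs,
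$$\min_{|f|\le3M}\big\{\phi(\theta)-\phi(\theta')-\mathbb E_\theta f+\mathbb E_{\theta'}f\big\}=\phi(\theta)-\phi(\theta')-3M\|p_\theta-p_{\theta'}\|_1\le2\epsilon.$$
The expression in braces is affine in $f$ and in $(\theta,\theta')$, and the ball $|f|\le3M$ is weak-∗ compact. By the minimax theorem, one $f$ works for all pairs. Thus $\phi(\theta)-\mathbb E_\theta f$ ranges over an interval of length at most $2\epsilon$. Add its midpoint, of modulus at most $3M+1$, to $f$. ∎

The third lemma extracts local polynomials from any single-qubit protocol.

**Lemma 8.** *Suppose a single-qubit protocol gives $\langle g(H_\star)\rangle$ with accuracy $\epsilon\le1$ from $M$ copies. Let $d=\lceil\log_2(14M/\epsilon)\rceil$, and assume $d\le n$. Then (9) holds on $\Sigma=\{0,\dots,n\}$ with*
$$\ell=\sqrt{nd}/14,\qquad\eta=3\epsilon/2,\qquad\Gamma=7Me^{3d}.$$

*Proof.* For $x,y\in\{0,1\}^n$ define the unit-trace operators
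$$\rho_x=\bigotimes_b\frac{I+(-1)^{x_b}S_b/\sqrt3}8,\qquad\omega_y=\bigotimes_b\frac{I+(-1)^{y_b}S_b}8.$$
The state $\rho_x$ has energy $|x|$, the Hamming weight of $x$. Moreover $\rho_x=\mathbb E[\omega_y\mid x]$, where $y$ is obtained by flipping each bit of $x$ independently with probability $(1-1/\sqrt3)/2$.

In a product state with Bloch vectors $\vec r_1,\vec r_2,\vec r_3$, we have $|\langle S\rangle|\le\sum_\alpha|r_{1\alpha}r_{2\alpha}r_{3\alpha}|\le1$. So $\omega_y$ is nonnegative on product states. Every effect of the protocol is a nonnegative combination of product projectors. The protocol therefore defines a valid outcome distribution on each $\omega_{y^{(1)}}\otimes\cdots\otimes\omega_{y^{(M)}}$.

It follows that, on mixtures of the $\rho_x$, the protocol can be simulated from $M$ independent samples of $y$. Lemma 7 provides a function $f$ with $|f|\le7M$ and
$$\big|\mathbb E[f(y)\mid x]-g(|x|)\big|\le\epsilon\quad\text{for all }x.$$

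Fix a window $[a-\ell,a+\ell]$. If it misses $\Sigma$, take $q_a=0$. Otherwise, let $w_0$ be its smallest point in $\Sigma$. We may assume $w_0\le n/2$, by exchanging the roles of 0 and 1 if necessary.

Fix $w_0$ bits of $x$ to be 1. Among the other $n'=n-w_0\ge n/2$ bits, set a uniformly random subset $U$ of size $t$ to 1. Relative to the law $P_0$ of $y$ at $t=0$, the density of $y$ given $U$ is $\prod_{b\in U}(1+\xi_b)$. Under $P_0$ the $\xi_b$ are independent, with mean 0 and variance 2. Averaging over $U$ gives
$$\mathbb Ef=\sum_{j=0}^{n'}c_j\binom tj,\qquad c_j=\binom{n'}j^{-1}\mathbb E_{P_0}\Big[f\sum_{|V|=j}\prod_{b\in V}\xi_b\Big].$$
By orthogonality and Cauchy–Schwarz, $|c_j|\le7M\,2^{j/2}\binom{n'}j^{-1/2}$.

For integers $0\le t\le\min\{2\ell,n'\}$ and $j>d$, we use $\binom tj/\binom{n'}j\le(t/n')^j$ and $\binom tj\le(et/j)^j$ to obtain
$$|c_j|\binom tj\le7M\Big(\frac{16e\,\ell^2}{nj}\Big)^{j/2}\le7M\,2^{-j}.$$
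These terms sum to at most $7M2^{-d}\le\epsilon/2$. Hence $q_a(w)=\sum_{j\le\min\{d,n'\}}c_j\binom{w-w_0}j$ has error at most $3\epsilon/2$ on the points of $\Sigma$ in the window.

For real $w$, put $\vartheta=\max\{1,|w-a|/\ell\}$. For $j\le\min\{d,n'\}$ we have $|c_j|\le7M(4d/n)^{j/2}$ and $|\binom{w-w_0}j|\le\vartheta^j(2\ell+d)^j/j!$. Therefore
$$|q_a(w)|\le7M\vartheta^d\exp\big(2(2\ell+d)\sqrt{d/n}\big)\le7Me^{3d}\vartheta^d.\qquad∎$$

*Proof of Theorem 2(ii).* Take $d$ as in Lemma 8. If $d\le n$, apply Lemma 6 with $k=8d$. The additional error is
$$2^{1-k}\Gamma\le\epsilon\,(e^3/128)^d\le\epsilon/2,$$
and the bandwidth is $896\sqrt{d/n}$. Since $[H_\star]^2=O(n)$, we get $\mathcal N_{2\epsilon}\le e^{Cd}$.

If $d>n$, use $G(x)=\sum_{w=0}^ng(w)\operatorname{sinc}^2(\pi(x-w))$. It interpolates $g$, has bandwidth $2\pi$ and is bounded by 1. Again $\mathcal N_{2\epsilon}\le e^{Cn}\le e^{Cd}$. In both cases the claim follows from $2^d\le28M/\epsilon$. ∎

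*Proof of Corollary 3, upper bound.* Write $g=g_{E,\delta}$. By Theorem 2(i), it suffices to show that $\log\mathcal N_\epsilon=O(1+D)$ for each fixed $\epsilon\le1$.

Convolve $g$ with the probability density proportional to $\operatorname{sinc}(\tau x/4)^4$. The result has bandwidth $\tau$, is bounded by 1, and differs from $g$ by at most $C/(\tau\delta)$. Taking $\tau=C/(\epsilon\delta)$ gives the first term in $D$.

The second term is the smaller one only if $E\le[H]^2/\delta$. In that case $D\ge1$, and $\ell=[H]\sqrt D$ satisfies $\ell\ge E$ and $\sqrt{E\ell}/\delta=D$. The function $\theta\mapsto g(2\ell(1-\cos\theta))$ has Lipschitz constant at most $\sqrt8\,D$.

Jackson's theorem [21] approximates an even $2\pi$-periodic function of Lipschitz constant $\Lambda$, to within $C\Lambda/d$, by a polynomial of degree $d$ in $\cos\theta$. So there is a polynomial $q$ of degree $d=\lceil CD/\epsilon\rceil$ with $|q-g|\le\epsilon/2$ on $[0,4\ell]$.

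Take $q_a=q$ for $-\ell\le a\le3\ell$, and $q_a=0$ otherwise. A polynomial of degree $d$ bounded by 1 on $[-1,1]$ is bounded by $(2|y|)^d$ for $|y|\ge1$ [21]. Hence (9) holds with $\eta=\epsilon/2$ and $\Gamma=2\cdot4^d$. Lemma 6 with $k=O(d)$ now gives
$$\log\mathcal N_\epsilon=O\big(d+[H]^2d^2/\ell^2\big)=O(d+d^2/D)=O(D).\qquad∎$$

*Proof of Corollary 3, lower bound.* We use the following theorem of Nayak and Wu [22]. Suppose a real polynomial takes values in $[-1/3,4/3]$ on $\{0,\dots,L\}$. Suppose it is within $1/3$ of 1 at a point $s_1$ of this set, and within $1/3$ of 0 at another point $s_2$. Then its degree is at least $c\sqrt{s(L-s)}/|s_1-s_2|$, where $s$ is whichever of $s_1,s_2$ is farther from $L/2$.

Take $d$ and $\ell$ from Lemma 8 with $\epsilon=1/10$, so that $d=O(1+\log M)$. If $d>n$, we are done because $D=O(n)$. If $\ell<4\delta$, then $D=O(1)$ and there is nothing to prove.

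Otherwise put $\lambda=\lfloor\ell\rfloor$, and consider the $2\lambda+1$ consecutive integers starting at $\max\{0,E-\lambda\}$. They lie in $[0,n]$. Apply the theorem to the polynomial that Lemma 8 provides for this window, with $L=2\lambda$, $s_1=\min\{E,\lambda\}$ and $s_2=s_1+\delta$. This gives
$$d\ge c\sqrt{\ell\min\{E,\ell\}}\,/\delta.$$
Substituting $\ell=\sqrt{nd}/14$ yields $d\ge c\min\{n/\delta^2,(nE^2/\delta^4)^{1/3}\}$, as required. ∎

## C. Projectors onto product states

This appendix proves Theorem 4. By rotation invariance we may take $O=|0^N\rangle\langle0^N|$, and we may assume $N$ large in the first two parts.

Relative to the uniform measure, a snapshot has density $\operatorname{Tr}[\rho\bigotimes_v(I+\vec e_v\cdot\vec\sigma)]$. Let $u_v$ be the $z$-component of $\vec e_v$. Averaging over the azimuths shows that the $u_v$ can be generated in two steps. First draw $x$ with probability $\langle x|\rho|x\rangle$. Then draw the $u_v\in[-1,1]$ independently, with densities $(1+(-1)^{x_v}u)/2$. We write $\mathbb E_0$ and $\mathbb E_1$ for averages over these two densities.

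**Upper bound.** Put
$$d=\lceil(N/\ln N)^{1/3}\rceil,\quad L=\log_2(4/\epsilon),\quad Y=(d/L)^2,\quad y_0=1+\frac1{2Y},\quad\tau=\frac dY=\frac{L^2}d.$$
With $T_d$ the Chebyshev polynomial, define
$$G(x)=\frac{T_d(y_0-x/2Y)}{T_d(y_0)}\,\operatorname{sinc}(x/Y)^d.$$
Then $G(0)=1$. For $x\ge1$, the numerator has modulus at most $\max\{1,x/Y\}^d$. Also
$$T_d(y_0)\ge\tfrac12(1+Y^{-1/2})^d\ge2^{L-1}.$$
Hence $|G(x)|\le\epsilon/2$ for $x\ge1$.

As a polynomial in $x/Y$, the numerator has coefficients whose moduli sum to $T_d(y_0+\frac12)\le(3y_0)^d\le3^dT_d(y_0)$. For $j\le d$, the function
$$(x/Y)^j\operatorname{sinc}(x/Y)^d=\sin(x/Y)^j\operatorname{sinc}(x/Y)^{d-j}$$
is the Fourier transform of a measure on $[-\tau,\tau]$ of total variation at most 1. Therefore $G(x)=\int e^{itx}d\nu(t)$, where $\nu$ is supported on $[-\tau,\tau]$ and has total variation at most $3^d$.

We next replace the one-qubit kernel. Let $\Lambda=\ln(2/\tau)$, which is $\Theta(\ln N)$ and at least 4. Let $\psi(u)=1/(1+u)$ for $u\ge\tau-1$, and $\psi(u)=0$ otherwise. Direct integration gives
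$$\mathbb E_0\psi=1-\tau/2,\qquad\mathbb E_0\psi^2=\Lambda/2,\qquad\mathbb E_1\psi-\mathbb E_0\psi=\Lambda-2+\tau\ge\Lambda/2,\qquad\mathbb E_1\psi^2\le1/\tau.$$
So $\varphi=(\psi-\mathbb E_0\psi)/(\mathbb E_1\psi-\mathbb E_0\psi)$ satisfies
$$\mathbb E_0\varphi=0,\qquad\mathbb E_1\varphi=1,\qquad\mathbb E_0\varphi^2\le2/\Lambda,\qquad\mathbb E_1\varphi^2\le1/(2\tau).$$

For $|t|\le\tau$, put $z_t=e^{-\tau+it}$ and $\kappa_t=1+(z_t-1)\varphi$. We have $|z_t-1|^2\le2\tau^2$ and $\operatorname{Re}z_t-1\le-\tau/2$. Therefore
$$\mathbb E_0|\kappa_t|^2\le1+4\tau^2/\Lambda,\qquad\mathbb E_1|\kappa_t|^2\le1-\tau+\tau=1.$$

Our estimator is
$$X=\operatorname{Re}\int\prod_v\kappa_t(u_v)\,d\nu(t).$$
Its mean given $x$ is $e^{-\tau|x|}G(|x|)$, so its bias is at most $\epsilon/2$. By Minkowski's inequality,
$$\mathbb EX^2\le9^d\exp(4N\tau^2/\Lambda)=e^{O(d)}.$$
Chebyshev's inequality shows that $e^{O(d)}$ snapshots suffice.

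**Lower bound.** Suppose $M$ snapshots give accuracy $1/10$, and let $f$ be the function provided by Lemma 7. The state $((1-p)|0\rangle\langle0|+p|1\rangle\langle1|)^{\otimes N}$ has snapshot density $\prod_v(1+(1-2p)u_v)$. The mean $\Phi(p)$ of $f$ in this state is a polynomial in $p$, and it lies within $1/10$ of $(1-p)^N$ on $[0,1]$.

We bound $\Phi$ for complex $|p|\le r\le1$. For $a>0$ and complex $w$,
$$|a+w|\le a+\operatorname{Re}w+\min\{2|w|,\ |w|^2/2a\}.$$
With $a=1+u$ and $w=-2pu$, this gives
$$\frac12\int_{-1}^1|1+(1-2p)u|\,du\le1+\frac12\int_0^2\min\{4r,\ 2r^2/a\}\,da=1+r^2\ln(4e/r).$$

Choose $d=\lfloor(N/\ln N)^{1/3}/13\rfloor$ and $r=32d^2/N$. Then $Nr^2\ln(4e/r)\le d/2$, so $|\Phi|\le7Me^{d/2}$ on the disc $|p|\le r$. By Cauchy's estimates, the Taylor polynomial $q$ of degree $d$ differs from $\Phi$ on $[0,r/4]$ by at most $7Me^{d/2}4^{-d}\le7M2^{-d}$.

Assume $M\le2^d/70$. Then $|q-(1-p)^N|\le1/5$ on $[0,8d^2/N]$, so $|q-1/2|\le0.7$ there. Markov's inequality [21] says that a polynomial of degree $d$, bounded by $B$ on an interval of length $b$, has derivative at most $2d^2B/b$ on that interval. It gives $q(0)-q(2/N)\le0.35$. But
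$$q(0)-q(2/N)\ge1-e^{-2}-0.4>0.46,$$
a contradiction. Hence $M>2^d/70$.

**Unbiased estimators.** Let $f$ be unbiased for $\langle O\rangle$, and take $\rho=\rho_1^{\otimes N}$ with $\rho_1=(I+Z/2)/2$. Put
$$\mathcal F=\frac12\int_{-1}^1\frac{u^2\,du}{1+u/2}=4(\ln3-1),\qquad\zeta(u)=\frac34+\frac u{2\mathcal F(1+u/2)},\qquad\gamma=\frac9{16}+\frac1{4\mathcal F}>1.19.$$
The function $(1+u/2)\zeta(u)$ is the snapshot density associated with the operator $W=\frac34\rho_1+Z/(4\mathcal F)$. Unbiasedness extends by linearity to $W^{\otimes N}$, so
$$\mathbb E_\rho\Big[f\prod_v\zeta(u_v)\Big]=\langle0|W|0\rangle^N=\gamma^N.$$
Direct integration also gives $\mathbb E_\rho\prod_v\zeta(u_v)^2=\gamma^N$. By Cauchy–Schwarz, $\mathbb E_\rho f^2\ge\gamma^N$. Since $|\mathbb E_\rho f|\le1$, the variance is at least $1.19^N-1$. ∎
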